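# The Learning Curve of Oblivious Routing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bansal, Blum, Chawla and Meyerson showed that an operator who picks a new oblivious routing every night catches up with the best static routing in $O(n^6)$ days, and asked for faster convergence. We determine, up to a constant factor, what can be achieved after *any* number of days when the users of the network act independently according to unknown distributions. As in earlier work on random demands, a user's route may depend on its own demand but on no other traffic of that day.

We give a polynomial time algorithm whose expected competitive ratio on day $t\ge2$ is $O(1+\log n/\log t)$ times that of the best static routing for the distribution. This holds in every directed or undirected capacitated network, with no assumption on the individual distributions. We prove a matching lower bound on series-parallel networks. Thus $n^{\Theta(1/\rho)}$ days are necessary and sufficient to come within a large factor $\rho$ of the static optimum. In particular, $n^{0.01}$ days give a constant factor.

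**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms]: General

**Keywords:** Oblivious Routing, Congestion, Online Learning, Sample Complexity, Fictitious Play

## 1. INTRODUCTION

An oblivious routing tells each user of a network how to send its traffic without consulting the other users. Its *cost* on a set of demands is its congestion divided by the least congestion possible for those demands. Every undirected network on $n$ vertices has an oblivious routing of cost $O(\log n)$ [17], while directed networks may force cost $\Omega(n)$ [7].

These bounds concern the worst demands, and an operator who watches the actual traffic should do better. Bansal, Blum, Chawla and Meyerson [4] made this precise. In their game the operator fixes a routing each night and pays its cost on the next day's demands. They showed that gradient descent is within $1+\epsilon$ of the best static routing after $O(n^6/\epsilon^2)$ days, and left the rate of convergence open. A polynomial horizon is very long in a large network. The question behind theirs is how much a *short* history is worth.

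If demands may be arbitrarily correlated, it can be worth almost nothing: every algorithm may lose a polynomial factor for polynomially many days (Proposition 12). We therefore use the model of random demands due to Hajiaghayi, Kim, Leighton and Räcke [12]. Users draw their demands independently, and each routes on the basis of its own demand alone. In [12] the distributions are known. Here they must be learned from past days.

We show that the best possible ratio to the static optimum on day $t$ is

$$\Theta\!\left(1+\frac{\log n}{\log t}\right).$$

At one end of this curve, a single day of observation gives expected cost $O(\log n)$ in every directed network. At the other end, any fixed power of $n$ gives a constant factor. By that time most of today's requests may never have been seen, so the algorithm cannot work by estimating the distribution or by learning each commodity separately.

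The main difficulty begins when $t$ exceeds $\operatorname{polylog} n$. The expected load of every edge is then easy to control. However, two routings with equal expected loads can have congestion $O(1)$ and $\Theta(\log n/\log\log n)$. The best static routing may exploit the joint distribution of all the loads, and we must do the same on unseen requests.

Our algorithm lets the users take turns responding to one another on the recorded demands, with the expected soft maximum of the loads as their common objective. The key step shows that this nonlinear objective generalizes. At inverse temperature $\eta$, the marginal costs of all the users are, simultaneously, an exact average of coverage functions with short descriptions. As a result $e^{O(\eta)}\operatorname{polylog} n$ days suffice, while the soft maximum is within $O(\log n/\eta)$ of the true maximum. Taking $\eta=\Theta(\log t)$ gives the curve.

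### 1.1 Related Work

The guarantee of [4] holds for adversarial demands and against the best routing in hindsight. Ours assumes independence and compares with the best routing for the distribution, but it applies from the second day on. Perry et al. [16] use stochastic gradient descent for traffic engineering and prove convergence given enough data. The general bounds of Guo et al. [10] for learning on product distributions require at least as many samples as there are users.

For known distributions, [12] gives cost $O(\log^2 n)$ with high probability in directed graphs. A lower bound of $\Omega(\log n/\log\log n)$ holds even in undirected graphs [13]. Below that level one must therefore compare with the static optimum, as is also done in stochastic load balancing with known distributions [11].

Allocation from a sample is studied in [1, 9, 8]. The closest work is that of Faw, Singla and Wang [8]. From one sample of each request, with loads in $[0,1]$ on $m$ resources, they obtain a $(1+\epsilon)$-approximate makespan when the optimum is $\Omega(\epsilon^{-2}\log m)$. They run an online algorithm on the sample and treat a new request as that algorithm would have treated it. Martingale inequalities then transfer linear statistics from the sample to the new requests.

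We use the same substitution device, and the one-sample end of our curve, at a known scale, is essentially theirs. The new ingredients are the transfer and optimization of a nonlinear objective, which removes the logarithmic barrier, and the treatment of the scale-free cost of [4]. Our dynamics is a form of fictitious play for games with identical interests [15]. Bounding generalization by sampling a short description follows the margin analysis in [18].

Section 2 states the model and the results, and Section 3 collects known tools. Section 4 proves the upper bound. Section 5 gives lower bounds and extensions, and Section 6 concludes.

## 2. FRAMEWORK AND NOTATION

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $|E|\le n^2$, and positive capacities. We assume that $n$ exceeds a suitable absolute constant. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^E$.

A **commodity** is an ordered pair of distinct vertices joined by a path. A **demand** $x$ gives each commodity a nonnegative rate. Choosing a unit flow, with values in $[0,1]$, for every commodity determines a **load vector**, whose entry at $e$ is the total traffic on $e$ divided by its capacity.

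Let $\mathcal F(x)$ be the set of load vectors of $x$. It is a linear image of a polytope with polynomially many constraints, and $\mathcal F(0)=\{0\}$. The **size** of $x$ is $\kappa(x)=\min_{v\in\mathcal F(x)}\|v\|$. We fix a minimizer $o(x)$ and call it the **solo route**.

There are $N=n^2$ **users**, some of whom may be permanently idle. On each day, user $i$ draws a demand $d_i$ from an unknown distribution $D_i$, independently of other users and other days. We write $d=(d_1,\dots,d_N)\sim D$. The basic example has one user per commodity, but a user may also own many commodities with arbitrarily correlated rates. By the minimax theorem, the optimal congestion of a day is

$$\kappa(d)=\min_{v_i\in\mathcal F(d_i)}\Big\|\sum_i v_i\Big\|=\max_p\sum_i\min_{v\in\mathcal F(d_i)}p\cdot v, \tag{1}$$

where $p$ ranges over probability vectors on $E$.

A **routing** $r$ specifies a load vector $r_i(x)\in\mathcal F(x)$ for each user $i$ and demand $x$. Its **congestion** and **cost** are

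$$\mathcal C_d(r)=\Big\|\sum_i r_i(d_i)\Big\|,\qquad \mathrm{cost}_d(r)=\frac{\mathcal C_d(r)}{\kappa(d)},$$

with cost $1$ on a day without traffic. Put $\mathcal C_D(r)=\mathbb E_{d\sim D}\,\mathcal C_d(r)$. The **static optimum** is

$$\mathrm{STAT}(D)=\inf_r\ \mathbb E_{d\sim D}\,\mathrm{cost}_d(r)\ \ge 1 .$$

The routings of [4] use one unit flow per commodity whatever its rate. We call these **fixed-flow** routings, and they are included in the infimum. For **on/off demands**, where each user is one commodity that is either silent or active at a known rate, the two notions coincide.

An online algorithm chooses $r^t$ after seeing the days $d^1,\dots,d^{t-1}$. It runs in polynomial time if each $r^t_i(x)$ can be computed in polynomial time from $x$ and stored data. We treat exponentials as exactly computable. Our main results are the following.

**THEOREM 1.** *There is a randomized polynomial time algorithm such that, for every network, every product distribution $D$ and every $t\ge2$,*

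$$\mathbb E\,\mathrm{cost}_{d^t}(r^t)=O\!\left(1+\frac{\log n}{\log t}\right)\cdot\mathrm{STAT}(D).$$

*For $t\le\ln^8n$, the bound holds with $\mathrm{STAT}(D)$ replaced by $1$.*

**THEOREM 2.** *Let $t\ge2$ and $k=\lfloor\ln(n/6)/\ln(11t)\rfloor\ge1$. There is a unit-capacity series-parallel network on at most $n$ vertices, which may be taken directed or undirected, with the following property. For every algorithm there are independent on/off demands $D$ with $\mathrm{STAT}(D)\le4$ and $\mathbb E\,\mathrm{cost}_{d^t}(r^t)\ge k/7$.*

Hence, for $\rho$ between a large constant and a small multiple of $\log n$, the number of days needed to reach ratio $\rho$ is $n^{\Theta(1/\rho)}$.

## 3. CONCENTRATION AND CONVEX PROGRAMMING

We use three standard facts. The first is concentration for self-bounding functions.

**THEOREM 3 ([6], Corollary 3.7 and Theorem 6.12).** *Let $Y=\max_a\sum_i g_{a,i}(X_i)$, where the $X_i$ are independent and $0\le g_{a,i}\le J$. Then $\operatorname{Var}Y\le J\,\mathbb EY$, and*

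$$\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/(8J)},\qquad \Pr[Y\ge 2u]\le e^{-u/(3J)}\quad\text{for }u\ge\mathbb EY .$$

In particular, $\Pr[Y\le J]\ge1/2$ implies $\mathbb EY\le6J$. The theorem applies to $\mathcal C_d(r)$ when all individual loads are at most $J$. By (1), it applies to $\kappa(d)$ when all sizes are at most $J$.

**LEMMA 4.** *Let $\xi_1,\dots,\xi_T\in[0,b]$ be adapted to a filtration, and let $\bar\xi_\sigma$ be the conditional mean of $\xi_\sigma$ given the past. For $0<\delta\le1$ and $u>0$, with probability at least $1-e^{-u}$,*

$$\sum_\sigma\bar\xi_\sigma\le(1+\delta)\sum_\sigma\xi_\sigma+2bu/\delta .$$

**Proof:** By convexity and $1-e^{-\delta}\ge\delta/(1+\delta)$, the variable $\exp\big(\frac{\delta\bar\xi_\sigma}{b(1+\delta)}-\frac{\delta\xi_\sigma}{b}\big)$ has conditional mean at most $1$. Apply Markov's inequality to the product. ∎

**THEOREM 5 (Zinkevich [19]).** *On a closed convex set of Euclidean diameter $\Delta$, Greedy Projection has regret at most $(\Delta^2/2+1)\sqrt R$ against any $R$ convex functions whose gradients have Euclidean length at most $1$.*

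If the functions are i.i.d. with mean $g$, Jensen's inequality shows that the average iterate $v$ satisfies $\mathbb Eg(v)\le\min g+(\Delta^2/2+1)/\sqrt R$.

## 4. LEARNING AN OBLIVIOUS ROUTING

We first solve the problem at a known scale, with expected congestion as the objective. Let $\mathcal F_J(x)=\mathcal F(x)\cap[0,J]^E$. A routing is **$J$-capped** if $r_i(x)\in\mathcal F_J(x)$ for all demands that can occur.

**THEOREM 6.** *Let $1\le\eta\le\ln n$ and $1/n\le\epsilon\le1/6$, and suppose all demands have size at most a given $J$. From $O(e^{3\eta}\epsilon^{-5}\ln^3n)$ days one can compute, in polynomial time, a $J$-capped routing $r$ such that for every $J$-capped routing $r^*$,*

$$\mathbb E\,\mathcal C_D(r)\le(1+O(\epsilon))\left(\mathcal C_D(r^*)+\frac{2J\ln n}{\eta}\right).$$

We prove this in Sections 4.1–4.3, scaling so that $J=1$. Section 4.4 deduces Theorem 1.

### 4.1 The Algorithm

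Set

$$\lambda=\frac{2\ln n}{\eta},\quad \gamma=\frac\epsilon\eta,\quad \delta=\epsilon\gamma,\quad \alpha=\frac{\delta^2}{104\,e^{2\eta}\ln^2n},\quad T=2N\left\lceil\frac{12\ln n}{\alpha\gamma}\right\rceil .$$

Note that $\lambda\ge2$ and $\delta\ge n^{-3}$. Let $\Phi(z)=\frac1\eta\ln\sum_{e}\exp(\eta z(e))$. This function is convex, and its gradient $p^z$ is a probability vector. Moreover $\eta(\Phi(z)-p^z\cdot z)$ is the entropy of $p^z$. So for $z\ge0$,

$$\|z\|\le\Phi(z)\le p^z\cdot z+\lambda,\qquad \Phi(z+v)-\Phi(z)=\tfrac1\eta\ln\big(p^z\cdot\exp(\eta v)\big). \tag{2}$$

Scalar functions act on vectors coordinatewise.

For a tuple $\mathbf z=(z_1,\dots,z_N)$ of vectors in $[0,1]^E$ with sum $z$, the **marginal cost** of user $i$ is

$$\phi_i^{\mathbf z}(v)=\Phi(z-z_i+v)-\Phi(z-z_i)\in[0,1],\qquad v\in[0,1]^E.$$

A **profile** $\nu$ is a tuple of probability measures $\nu_i$ on $[0,1]^E$. With independent $Z_i\sim\nu_i$ and $Z=\sum_iZ_i$, define

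$$F(\nu)=\mathbb E\,\Phi(Z),\qquad \phi^\nu_i=\mathbb E\,\phi_i^{\mathbf Z}.$$

For a tuple of functions $\phi=(\phi_i)$, write $\nu[\phi]=\sum_i\int\phi_i\,d\nu_i$.

The function $F$ is affine in each $\nu_i$: replacing $\nu_i$ by $\nu_i'$ changes it by $\int\phi_i^\nu\,d(\nu_i'-\nu_i)$. Also, by convexity of $\Phi$,

$$\nu[\phi^\nu]=\sum_i\mathbb E\big[\Phi(Z)-\Phi(Z-Z_i)\big]\le\mathbb E\big[p^Z\cdot Z\big]\le F(\nu). \tag{3}$$

**The Fictitious Play algorithm.** Let $\mathbf 1_v$ denote the point mass at $v$. Start with $\nu_i=\mathbf 1_0$ for all $i$. At step $\sigma=1,\dots,T$:

1. Pick a uniformly random user $i=i_\sigma$.
2. Fix a randomized response map $b_\sigma$, with $b_\sigma(x)\in\mathcal F_1(x)$, such that for every $x$,
$$\mathbb E\,\phi_i^\nu(b_\sigma(x))\le\min_{v\in\mathcal F_1(x)}\phi_i^\nu(v)+\delta/N.$$
3. Read the next unused recorded demand $x_\sigma$ of user $i$, and set $\nu_i\leftarrow(1-\alpha)\nu_i+\alpha\mathbf 1_{b_\sigma(x_\sigma)}$.

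To implement step 2, draw and store polynomially many copies of $Z-Z_i$. Let $b_\sigma(x)$ be the average iterate of Greedy Projection over $\mathcal F_1(x)$ on the functions $v\mapsto\Phi(Z-Z_i+v)$. Theorem 5 gives the required accuracy, and each projection is a convex quadratic program. These draws come from $\nu$ and use no additional days. Once they are stored, $b_\sigma$ is a deterministic map.

After any number $\tau$ of steps, the profile has the form

$$\nu_i=\beta_i\mathbf 1_0+\sum_{\sigma\le\tau:\ i_\sigma=i}a_\sigma\mathbf 1_{b_\sigma(x_\sigma)}. \tag{4}$$

The weights depend only on $i_1,\dots,i_\tau$, and $a_\sigma\le\alpha$. For $\tau\ge T/2$,

$$\mathbb E\sum_i\beta_i=N(1-\alpha/N)^\tau\le\delta. \tag{5}$$

Using the weights at time $T$, the algorithm outputs the $1$-capped routing

$$r_i(x)=\beta_i\,o(x)+\sum_{\sigma:\ i_\sigma=i}a_\sigma b_\sigma(x). \tag{6}$$

We give the algorithm $2T/N=O(e^{3\eta}\epsilon^{-5}\ln^3n)$ days. By a Chernoff bound, some user runs out of recorded demands with probability at most $Ne^{-T/(3N)}\le n^{-10}$. In that case we output the solo routes, whose congestion is at most $N$. This adds at most $\delta$ to the expectation, so the analysis may assume an unlimited supply.

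### 4.2 Generalization

The marginal costs depend on $N|E|$ real parameters. We show that they are averages of much simpler functions.

A **word** $w$ is a nonempty finite sequence of pairs $(e_j,I_j)$ with $e_j\in E$ and $I_j\subseteq[N]$. Its length is $|w|=\sum_j(1+|I_j|)$. Writing each $e_j$ followed by the members of $I_j$ shows that there are at most $(2n^2)^\ell$ words of length $\ell$.

User $i$ **keeps** the entry $e_j$ if $i\notin I_j$. Let $k(w)$ be the least number of entries kept by any user. With $h(y)=(e^{\eta y}-1)/(e^\eta-1)$, define

$$\psi_i^w(v)=1-\prod_{j}\big(1-h(v(e_j))\big),$$

where the product is over the first $k(w)$ entries kept by $i$. Then $0\le\psi_i^w\le1$ on $[0,1]^E$, and $\psi_i^w(0)=0$.

**LEMMA 7.** *For every $\mathbf z$ there is a random word $W$ such that $\mathbb E\,\psi_i^W(v)=\phi_i^{\mathbf z}(v)$ for all $i$ and $v$, and*

$$\mathbb E|W|\le4e^{2\eta}(1+\|z\|)\ln n .$$

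**Proof:** Generate an infinite stream of independent pairs $(e,I)$. In each, draw $e\sim p^z$ and put each user $i$ in $I$ with probability $1-\exp(-\eta z_i(e))$. The entries kept by user $i$ are then independent, with law proportional to $p^z\exp(-\eta z_i)$. This law is $p^{z-z_i}$.

Let $a=1-e^{-\eta}$. Independently of the stream, draw $K\ge1$ with $\Pr[K=k]=a^k/(k\eta)$. Then $\mathbb E\,y^K=-\frac1\eta\ln(1-ay)$ for $y\in[0,1]$, and $\mathbb EK\le e^\eta/\eta$.

Let $W$ be the shortest prefix of the stream in which every user keeps at least $K$ entries, so that $k(W)=K$. Put $y=1-p^{z-z_i}\cdot h(v)$. Then $1-ay=e^{-\eta}\,p^{z-z_i}\cdot\exp(\eta v)$, and by (2),

$$\mathbb E\,\psi_i^W(v)=1-\mathbb E\,y^K=\tfrac1\eta\ln\big(p^{z-z_i}\cdot\exp(\eta v)\big)=\phi_i^{\mathbf z}(v).$$

Each user keeps each entry with probability at least $e^{-\eta}$. So the expected number of pairs until all users have kept one more entry is at most

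$$\sum_{j\ge0}\min\{1,N\exp(-je^{-\eta})\}\le4e^\eta\ln n.$$

Thus $W$ has at most $4e^{2\eta}\ln n/\eta$ pairs in expectation. One pair has expected length at most $1+\eta\,p^z\cdot z\le\eta(1+\|z\|)$. Wald's identity completes the proof. ∎

Let $u_1,u_2,\dots$ be maps from demands to $[0,1]^E$, with $u_\sigma$ determined before $x_\sigma$ is read. Define $\nu^u$ by (4) with $u_\sigma$ in place of $b_\sigma$. Define $\bar\nu^u$ by further replacing each point mass $\mathbf 1_{u_\sigma(x_\sigma)}$ with the law of $u_\sigma(x)$ for a fresh $x\sim D_{i_\sigma}$. The algorithm's own profile is $\nu=\nu^b$.

**LEMMA 8.** *For each such sequence $u$ and each time $\tau$, with probability at least $1-n^{-10}$, every profile $\omega$ satisfies*

$$\bar\nu^u[\phi^\omega]\le(1+\delta)\,\nu^u[\phi^\omega]+\delta\,(1+F(\omega)).$$

**Proof:** Condition on the sequence of users, which fixes the weights. For a word $w$, apply Lemma 4 to $\xi_\sigma=a_\sigma\psi^w_{i_\sigma}(u_\sigma(x_\sigma))\in[0,\alpha]$. With probability at least $1-n^{-13|w|}$,

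$$\bar\nu^u[\psi^w]\le(1+\delta)\,\nu^u[\psi^w]+26\,\alpha|w|\ln n/\delta .$$

Since $\sum_{\ell\ge1}(2n^{-11})^\ell\le n^{-10}$, this holds for all words at once with the stated probability. Average it over the word of Lemma 7. By the choice of $\alpha$, for every $\mathbf z$,

$$\bar\nu^u[\phi^{\mathbf z}]\le(1+\delta)\,\nu^u[\phi^{\mathbf z}]+\delta(1+\|z\|).$$

Finally, average over $\mathbf z\sim\omega$ and use $\|z\|\le\Phi(z)$. ∎

**LEMMA 9.** *The output $r$ and the final profile $\nu$ satisfy $\mathbb E\,\mathcal C_D(r)\le e^{2\delta}\,\mathbb EF(\nu)+O(\delta)$.*

**Proof:** Write $\bar\nu=\bar\nu^b$. Given a fresh day $d$, let each user independently pick the vector $b_\sigma(d_i)$ with probability $a_\sigma$ for each of its steps $\sigma$, and $0$ with probability $\beta_i$. These vectors are independent with laws $\bar\nu_i$. By (6) and Jensen's inequality,

$$\mathcal C_D(r)\le F(\bar\nu)+\sum_i\beta_i.$$

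Suppose the event of Lemma 8 holds for $u=b$ and $\tau=T$. For $y\in[0,1]$ let $\omega=(1-y)\nu+y\bar\nu$ and $g(y)=F(\omega)$. Then $g'(y)=\bar\nu[\phi^\omega]-\nu[\phi^\omega]$.

If this derivative is positive, then $\nu[\phi^\omega]\le\omega[\phi^\omega]\le g(y)$ by (3). Lemma 8 therefore gives $g'\le2\delta(1+g)$ everywhere, and so

$$1+F(\bar\nu)\le e^{2\delta}(1+F(\nu)).$$

Outside the event, $\mathcal C_D(r)\le N$. Take expectations and use (5). ∎

### 4.3 Convergence

Fictitious play might be expected to stop at a poor equilibrium. It does not here, because every user can move a small fraction of its traffic toward the optimal route.

**LEMMA 10.** *Let $r^*$ be a $1$-capped routing and $S=\mathcal C_D(r^*)$. The final profile satisfies*

$$\mathbb EF(\nu)\le\frac{1+\epsilon}{1-3\epsilon}(S+\lambda)+\delta .$$

**Proof:** Let $f_\tau$ be the expectation of $F(\nu)$ after $\tau$ steps. Fix $T/2\le\tau<T$, let $\nu$ be the profile at that time, and write $\phi=\phi^\nu$. Put

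$$m_i=\mathbb E_{x\sim D_i}\min_{v\in\mathcal F_1(x)}\phi_i(v)\in[0,1].$$

The next user is uniform and its demand is fresh, so

$$f_{\tau+1}-f_\tau\le\frac\alpha N\,\mathbb E\Big[\sum_im_i+\delta-\nu[\phi]\Big]. \tag{7}$$

Consider the maps $u_\sigma(x)=(1-\gamma)b_\sigma(x)+\gamma r^*_{i_\sigma}(x)$. Their values lie in $\mathcal F_1(x)$, so $\int\phi_i\,d\bar\nu^u_i\ge(1-\beta_i)m_i\ge m_i-\beta_i$. Apply Lemma 8 with $\omega=\nu$, and use $\sum_im_i\le N$ when its event fails. Together with (5) this gives

$$\mathbb E\sum_im_i\le(1+\delta)\,\mathbb E\,\nu^u[\phi]+\delta f_\tau+3\delta .$$

By (3), the expectation in (7) is therefore at most

$$(1+\delta)\,\mathbb E\big[\nu^u[\phi]-\nu[\phi]\big]+2\delta f_\tau+4\delta. \tag{8}$$

Now fix the history. Independently for each user $i$, let $(Z_i,Z_i^*)$ equal $(b_\sigma(x_\sigma),r_i^*(x_\sigma))$ with probability $a_\sigma$ for each of its steps $\sigma$, and $(0,0)$ with probability $\beta_i$. Let $Z$ and $Z^*$ be the sums. Then

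$$\nu^u[\phi]-\nu[\phi]=\sum_i\mathbb E\big[\Phi(Z+\gamma(Z_i^*-Z_i))-\Phi(Z)\big].$$

Use (2), the inequality $\ln y\le y-1$, and $e^y-1\le y+y^2$ for $|y|\le1$. Since $\eta\gamma=\epsilon$ and $(Z_i^*-Z_i)^2\le Z_i^*+Z_i$, the $i$th bracket is at most

$$\gamma\,p^Z\cdot\big((1+\epsilon)Z_i^*-(1-\epsilon)Z_i\big).$$

Summing over $i$ and using (2) again,

$$\nu^u[\phi]-\nu[\phi]\le\gamma\big[(1+\epsilon)\,\mathbb E\|Z^*\|-(1-\epsilon)(F(\nu)-\lambda)\big].$$

Given the sequence of users and the selected steps, the selected demands are independent with laws $D_i$. Hence $\|Z^*\|$ has expectation at most $S$ once we average over the history.

Substitute into (8) and (7). Using $\delta=\epsilon\gamma$ and $\lambda\ge2$, we obtain

$$f_{\tau+1}-f_\tau\le\frac{\alpha\gamma(1+\delta)}N\big[(1+\epsilon)(S+\lambda)-(1-3\epsilon)f_\tau\big].$$

Let $f^*=\frac{1+\epsilon}{1-3\epsilon}(S+\lambda)$. The last inequality says that $f_{\tau+1}-f^*\le(1-c)(f_\tau-f^*)$ for a fixed $c\in[\alpha\gamma/(2N),1]$. Since $F\le N+\lambda$, we have $f_{T/2}-f^*\le N$. Thus $f_T-f^*\le Ne^{-6\ln n}\le\delta$. ∎

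Lemmas 9 and 10 prove Theorem 6.

### 4.4 Unknown Scales

The cost divides by $\kappa(d)$, which may vary by arbitrary factors from day to day. No single cap is then suitable. We use the following test, proved in the appendix.

**LEMMA 11.** *Let $1\le s\le n$ and $\Lambda=1+\ln n/\ln(s+1)$. There is a polynomial time procedure that takes $J>0$ and $s$ days from a product distribution $D'$ with sizes at most $J$. It either rejects or returns a $J$-capped routing $r$. With probability at least $1-n^{-9}$, both of the following hold.*

*(a) If it returns $r$, then $\mathcal C_{D'}(r)=O(\Lambda J)$.*

*(b) It does not reject if some $J$-capped routing $r'$ has $\mathcal C_{D'}(r')\le J/2$. For $s\le\ln^8n$, the weaker condition $\mathbb E_{D'}\kappa(d)\le J/2$ suffices.*

**The algorithm for day $t$.** Order demands by size, breaking ties by the index of the user. If $t\ge3$, set aside one past day $d^0$ and **rank** the users $1,\dots,N$ in decreasing order of their demands on that day. Use $s=\min(t-2,n)$ other days for training. If $t=2$, take $s=1$ and give every user rank $N$.

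Let $D^\theta$ be $D$ with demands of size greater than $\theta$ replaced by $0$. Truncating the training days gives samples from it. Below, $J$ and $\theta$ range over integer powers of two. All tests use the same training days and the same stored random bits.

1. For each $J$, let $\theta_J$ be the largest $\theta\in[J/N^2,J]$ for which the test with cap $J$ on $D^\theta$ returns a routing. Call that routing $r^{(J)}$. Put $\theta_J=0$ if there is none.
2. For a demand $x\ne0$, let $J(x)$ be the least $J$ with $\theta_J\ge\kappa(x)$, or $\infty$ if there is none.
3. A user $i$ of rank $q$ routes $x$ by $r_i^{(J(x))}(x)$ if $J(x)\le q^2\kappa(x)$, and by $o(x)$ otherwise.

Only caps in $[\kappa(x),N^2\kappa(x)]$ matter for $x$, so its route is found with $O(\log^2n)$ tests. A user of rank $q$ puts load at most $q^2\kappa(x)$ on any edge. In particular, the cost never exceeds $N^3$.

**Proof of Theorem 1:** Note that $\Lambda=O(1+\log n/\log t)$. Fix any routing $r^*$ and write $d=d^t$. If $t=2$, let $d^0$ be an independent day used only in the analysis.

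*Step 1: conditioning on the largest demand.* Let $i^*$ be the user with the largest demand in $d$. Put $\mathcal H=(i^*,d_{i^*})$ and $M=\kappa(d_{i^*})$. Call a demand of another user **low** if it is below $d_{i^*}$ in our order. Given $\mathcal H$, the other demands are independent, each conditioned to be low.

Let $B$ be the set of users other than $i^*$ whose demand in $d^0$ is not low. Put $k=|B|$ and $\mu=\mathbb E[k\mid\mathcal H]$. We claim that

$$\Pr[k\ge a]\le2^{-a}\quad\text{for integers }a\ge1,\qquad\text{and hence }\ \mathbb E\mu\le1. \tag{9}$$

To see this, condition on the unordered pairs $\{d_j,d^0_j\}$ and sort the users by the larger member of their pair. If $k\ge a$, each of the first $a$ users has a strictly larger demand in $d^0$ than in $d$. This has probability at most $2^{-a}$.

Now condition on $\mathcal H$. We may assume $M>0$, since otherwise the cost is $1$. Let $\bar\kappa$ be the conditional mean of $\kappa(d)$, and let $Q$ be a conditional median of $\mathcal C_d(r^*)$. Both are at least $M$. With conditional probability at least $1/4$, we have both $\mathcal C_d(r^*)\ge Q$ and $\kappa(d)\le4\bar\kappa$. Thus

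$$Q/\bar\kappa\le16\,\mathbb E[\mathrm{cost}_d(r^*)\mid\mathcal H]. \tag{10}$$

Also, Theorem 3 and $\kappa(d)\ge M$ give

$$\mathbb E[\kappa(d)^{-2}\mid\mathcal H]\le4\bar\kappa^{-2}+M^{-2}e^{-\bar\kappa/(8M)}=O(\bar\kappa^{-2}). \tag{11}$$

*Step 2: a cap that passes the test.* Let $\theta$ be the power of two in $[M,2M)$. Let $J^*$ be the least power of two that is at least $\min\{18Q+4\mu M,\ 4NM\}$. Then $J^*/N^2\le\theta\le J^*$. We show that $D^\theta$ satisfies the hypothesis of Lemma 11(b) with cap $J^*$.

If $J^*\ge4NM$, the solo routes suffice. Otherwise, use $r^*$ on the low demands for which $\|r_j^*(x)\|\le Q$, and solo routes on all other demands. The low demands of $D^\theta$ can be obtained from the conditional distribution by independently deleting demands. So upper bounds on their congestion under the conditional distribution also hold under $D^\theta$. There are three contributions.

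- The demands routed by $r^*$ have congestion at most $Q$ with conditional probability at least $1/2$. By Theorem 3, their expected congestion is at most $6Q$.
- The other low demands are all absent with conditional probability at least $1/2$. By independence their expected number is at most $\ln2$, and each has size at most $M$.
- The remaining demands have expected number at most $1+\mu$, and each has size at most $2M$.

The total is at most $9Q+2\mu M\le J^*/2$, and the routing is $J^*$-capped.

*Step 3: bounding the congestion.* Let $\mathcal J$ be the set of powers of two in $[M/N,J^*]$. It is determined by $\mathcal H$, and so is independent of the training days. With probability $1-O(n^{-9}\log^2n)$, every test with a cap in $\mathcal J$ satisfies both conclusions of Lemma 11. Failure adds only $O(1)$ to the expected cost, since the cost is at most $n^6$.

Fix training days and random bits for which all these tests succeed. By Step 2, $\theta_{J^*}\ge M$, so $J(d_j)\le J^*$ for every nonzero $d_j$. We split the congestion of $r^t$ into five parts.

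- A demand of rank $q$ on its solo route has size less than $J^*/q^2$. Together these contribute at most $2J^*$.
- Demands routed with caps below $M/N$ contribute at most $M$.
- User $i^*$ contributes at most $J^*$.
- If $t\ge3$, the users in $B$ have rank at most $k+1$, and contribute at most $k(k+1)^2M$. If $t=2$, they contribute at most $kJ^*$. In that case this is $O(\Lambda J^*)$ unless $k>10\ln n$. By (9), that event has probability at most $n^{-6}$ and adds $O(1)$ to the overall expected cost.
- All other demands contribute at most $\sum_{J\in\mathcal J}Y_J$. Here $Y_J$ is the congestion of $r^{(J)}$ on the demands $d_j$ with $j\notin B\cup\{i^*\}$ and $\kappa(d_j)\le\theta_J$, and $Y_J=0$ if $\theta_J=0$.

For $j\ne i^*$, the event $j\notin B$ is conditionally independent of $d_j$. Its probability is exactly the probability that a draw from $D_j$ is low. Deleting the users in $B$ therefore undoes the conditioning: what remains is distributed as the low demands of a fresh day.

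It follows that $Y_J$ is stochastically dominated by the congestion of $r^{(J)}$ under $D^{\theta_J}$. Lemma 11(a) and the variance bound of Theorem 3 give $\mathbb E[Y_J^2\mid\mathcal H]=O(\Lambda^2J^2)$. By Cauchy–Schwarz and (11),

$$\mathbb E[Y_J/\kappa(d)\mid\mathcal H]=O(\Lambda J/\bar\kappa).$$

These bounds form a geometric series in $J$, with sum $O(\Lambda J^*/\bar\kappa)$. By (11), the same bound covers the terms of order $J^*$ or $\Lambda J^*$ in the list above.

*Step 4: averaging.* We have $M\le\kappa(d)$ and $J^*\le36Q+8\mu M$. Hence

$$\mathbb E\,\mathrm{cost}_d(r^t)\le O(\Lambda)\,\mathbb E\big[Q/\bar\kappa+\mu\big]+\mathbb E\big[k(k+1)^2\big]+O(1).$$

By (9) and (10), this is $O(\Lambda)\,\mathbb E\,\mathrm{cost}_d(r^*)$. Taking the infimum over $r^*$ proves the first claim.

For $t\le\ln^8n$, repeat the argument with $Q=\bar\kappa$. Step 2 now needs only the weaker hypothesis of Lemma 11(b). This holds because

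$$\mathbb E_{D^\theta}\kappa\le\min\{\bar\kappa+2M(1+\mu),\ 2NM\}\le J^*/2.$$

Step 4 then gives $O(\Lambda)$. ∎

## 5. LOWER BOUNDS AND EXTENSIONS

We first show that the curve is optimal. The construction uses the diamond graphs of [14], with nested requests in the style of lower bounds for online routing [5].

**Proof of Theorem 2:** Let $H_0$ be a single edge. A **branch of order $j$** is two copies of $H_j$ in series, and $H_{j+1}$ is two such branches in parallel. A branch of order $j$ has $2\cdot4^j$ edges and carries $2^j$ units between its ends with congestion $1$. Its midpoint has degree $2^{j+1}$ and is at distance $2^j$ from both ends. For $j\ge1$, its edges are partitioned into four branches of order $j-1$.

The network consists of $\lceil(et)^k\rceil$ branches of order $k$ in series, which we call gadgets. It has at most $6(11t)^k\le n$ vertices. For the directed version, orient all edges from left to right.

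In each gadget, independently, choose a uniformly random secret edge. Let $B_j$ be the branch of order $j$ containing it. For $j=1,\dots,k$, the commodity from the midpoint of $B_j$ to its right end has rate $2^j$. It is active with probability $1/t$ each day, independently of all others. All remaining commodities are silent.

A routing that knows the secrets sends commodity $j$ along a branch of order $j-1$ in the right half of $B_j$, other than $B_{j-1}$. These branches are edge-disjoint, so the congestion is at most $2$. On any day with traffic, the degree of a midpoint forces $\kappa(d)\ge1/2$. Thus $\kappa(d)\le2$ always, and $\mathrm{STAT}(D)\le4$.

Call a gadget **surprising** if it is silent on the first $t-1$ days and all its $k$ commodities are active on day $t$. This has probability $\big((1-1/t)^{t-1}/t\big)^k\ge(et)^{-k}$. So a surprising gadget exists with probability at least $1-1/e$.

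Condition on all the activity coins and take the first surprising gadget. Its secret is uniform and independent of $r^t$. Any flow for commodity $j$ puts total load at least $2^j\cdot2^j$ on the edges of $B_j$, an average of at least $1/2$ per edge. Given $r^t$ and $B_j$, this flow is fixed and the secret edge is uniform in $B_j$.

Summing over $j$, the secret edge has expected load at least $k/2$. The expected cost is therefore at least $(1-1/e)k/4\ge k/7$, and some fixed choice of secrets attains this. ∎

Next we show that both features of the model in [12] are needed.

**PROPOSITION 12.** *There are directed networks in which a fixed-flow routing has expected cost at most $4$, while:*

*(a) if users may be correlated, every algorithm can be forced to have expected cost $\Omega(n^{1/3})$ on a day $t=\Theta(n^{1/3})$;*

*(b) with independent users, every algorithm that outputs fixed-flow routings can be forced to have expected cost $\Omega(\sqrt n)$ on a day $t=\Theta(\sqrt n)$.*

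**Proof:** (a) We use the unit-capacity gadget of [3]. It has $k+1$ middle vertices, each with an arc to a sink. For each pair of middle vertices, it has a source with arcs to both. Take $k$ copies, each with a uniformly random secret middle vertex, so that $n=\Theta(k^3)$.

Each day, in one random copy, the $k$ sources adjacent to the secret vertex each send one unit. Avoiding that vertex gives congestion $1$ and cost at most $2$. For $t\le k/2$, today's copy is new with probability at least $1/2$. In that case the expected load through its secret vertex is $\binom{k+1}2/(k+1)=k/2$.

(b) Take $k^2$ sources, each with a private arc of capacity $1$ to the sink and an arc of capacity $k$ to a hub. The hub has an arc of capacity $k$ to the sink. Every source has rate $1$, except that each member of a random secret set of $k$ sources bursts to rate $k$ with probability $1/k$. Always $\kappa(d)\ge1/2$. Sending exactly the secret set through the hub has expected congestion at most $2$.

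For $t\le k/2$, with probability at least $1/(2e)$ exactly one source bursts on day $t$ and it has not burst before. Then $\kappa(d)\le1$. Given the history, this source is uniform among the at least $k^2-k$ sources that have never burst. If half of these send at least half their flow through the hub, its outgoing arc has load at least $(k-1)/4$. Otherwise, with probability at least $1/2$, the burst puts load at least $k/2$ on a private arc. ∎

We close with three extensions of the upper bound.

**Total cost.** Use solo routes on the first day. Summing Theorem 1, the expected total cost over $T\ge2$ days is at most

$$O(1+\log n/\log T)\cdot T\cdot\mathrm{STAT}(D)+n^2.$$

**An additive guarantee.** Suppose capacities are at least $1$ and each user's total rate is at most $1$, so that every routing is $2$-capped. Let $\epsilon\le1/6$ and $(\ln n/\epsilon)^{10}\le s\le n$. Theorem 6 with $\eta=\frac17\ln s$ shows that $s$ days give

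$$\mathbb E\,\mathcal C_D(r)\le(1+O(\epsilon))\inf_{r^*}\mathcal C_D(r^*)+O(\log n/\log s).$$

For fixed $\epsilon$, any fixed power of $n$ thus gives a factor $1+O(\epsilon)$ with a constant additive error.

**Other resources.** Section 4 uses only that the sets $\mathcal F(x)$ are compact convex sets of nonnegative vectors, with $\mathcal F(0)=\{0\}$, over which convex programs can be solved. It therefore covers vertex capacities, prescribed lists of paths, and fractional scheduling on unrelated machines. In these settings $n^2$ is any bound on the numbers of users and resources.

## 6. CONCLUSIONS

With independent users, the price of learning an oblivious routing from $t$ days of traffic is a factor of $\Theta(1+\log n/\log t)$. We have not optimized the constants. Two questions remain open. The first is how many days are needed to reach $(1+\epsilon)\,\mathrm{STAT}(D)$ with no additive term. The second is whether the same curve holds when each day is drawn from one of a few product distributions and the algorithm is not told which.

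## APPENDIX

**Proof of Lemma 11:** Scale so that $J=1$.

*Case $s\le\ln^8n$.* We combine the exponential prices of [2] with the substitution device of [8]. Process the recorded demands day by day, and within each day in order of user. Maintain the total load $y$, initially $0$, and the prices $p=(3/2)^y$.

Before reading the demand of user $i$ on day $\tau$, define $b_{\tau,i}(x)$ to be a minimizer of $p\cdot v$ over $v\in\mathcal F_1(x)$. Then add $b_{\tau,i}(d^\tau_i)$ to $y$. At the end, reject if $\|y\|>400(s+\ln n)$. Otherwise return $r_i=\frac1s\sum_\tau b_{\tau,i}$.

For (a), apply Lemma 4 with $\delta=1$ to each edge. With probability at least $1-n^{-10}$, every edge $e$ has expected load at most $(2y(e)+24\ln n)/s$ under $r$. If we did not reject, these loads are all at most some $L=O(1+\ln n/s)$.

The load of an edge is a sum of independent variables in $[0,1]$. So for any $\eta>0$,

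$$\mathcal C_{D'}(r)\le\frac1\eta\ln\sum_e\mathbb E\exp\Big(\eta\sum_ir_i(d_i)(e)\Big)\le\frac{2\ln n+(e^\eta-1)L}{\eta}.$$

Take $e^\eta=(s+1)^{1/8}$. Then $e^\eta L=O(\ln n)$, and the bound is $O(\Lambda)$.

For (b), either hypothesis gives $\Pr[\kappa(d)\le1]\ge1/2$. Call a run of consecutive demands a **batch** if they have routes $v_j^*$ with $\|\sum_jv_j^*\|\le1$.

Let $P=\sum_ep(e)$. Adding $v\in[0,1]^E$ to $y$ increases $P$ by at most $p\cdot v/2$. Prices only rise, so the increase over a batch is at most

$$\tfrac12\,p^{\rm end}\cdot\sum_jv_j^*\le P^{\rm end}/2.$$

Thus a batch at most doubles $P$.

Split each day into attempts. An attempt reads demands until they cease to form a batch, in which case a new attempt starts after the offending demand. If it reaches the end of the day first, it succeeds. An attempt consists of at most two batches, since a single demand is a batch.

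Unread demands are fresh, so each attempt succeeds with probability at least $1/2$ given the past. By Hoeffding's inequality, $R=\lceil4s+80\ln n\rceil$ attempts finish all $s$ days except with probability $e^{-R/8}\le n^{-10}$. Then $(3/2)^{\|y\|}\le n^24^R$. Hence $\|y\|\le5\ln n+4R\le400(s+\ln n)$, and the procedure does not reject.

*Case $s>\ln^8n$.* Let $R=\lceil20\ln n\rceil$. Run the algorithm of Theorem 6 independently $R$ times on disjoint sets of days, with $\epsilon=1/6$ and $\eta=\frac17\ln s$. Reserve $R$ further days for validation. This uses $O(s^{3/7}\ln^4n)\le s$ days.

There is an absolute constant $c\ge1$ such that, under the hypothesis of (b), each candidate has $\mathbb E\,\mathcal C_{D'}(r)\le c\Lambda$. Return a candidate whose average congestion on the validation days is at most $4c\Lambda$. Reject if there is none.

Theorem 3 applies to a candidate's total congestion over the validation days. A candidate with $\mathcal C_{D'}(r)>8c\Lambda$ therefore passes with probability at most $e^{-R}$, which gives (a).

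Under the hypothesis of (b), Markov's inequality shows that some candidate has $\mathcal C_{D'}(r)\le2c\Lambda$ except with probability $2^{-R}$. Such a candidate fails validation with probability at most $e^{-2R/3}$. The total failure probability is at most $Re^{-R}+2^{-R}+e^{-2R/3}\le n^{-9}$. ∎
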